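# Spectrum estimation with entangled impurities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi, Singh and Tan showed that $O(d^2/\log^4 d)$ copies of a $d$-dimensional state suffice to estimate its spectrum to constant total variation error. We determine how much of this saving over tomography survives when an $\eta$ fraction of the registers is in an arbitrary joint state. That state may depend on the unknown one, but it is uncorrelated with the genuine copies. With $h=\log\min\{1/\eta,d\}$, the optimal number of registers for error $\varepsilon$ is

$$
\Theta\!\left(\frac{d^2}{\varepsilon^2\max\{1,\varepsilon h\}^2}\left(\frac1{\log^2 d}+\frac{\eta}{h^2}\right)\right)
$$

for large $d$, $1/\log d\le\varepsilon\le\varepsilon_0$ and $\eta\le\varepsilon^3$, where $\varepsilon_0$ is a universal constant. The lower bound holds for all $\eta\le\varepsilon$.

At small constant accuracy, the rate $d^2/\log^4d$ is therefore attainable exactly when $\eta$ is polynomially small in $d$, and any constant $\eta>0$ forces $\Omega(d^2)$ registers. The lower bound rests on a positivity theorem for Schur functions near the Plancherel specialization.

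## 1 Introduction

At constant accuracy, tomography of a state $\rho$ on $\mathbb C^d$ costs $\Theta(d^2)$ copies [OW16, HHJWY17]. Learning only the eigenvalues is cheaper. This was shown first for unentangled measurements [PTTW26] and then for entangled ones [PSTW26]. Bakshi, Singh and Tan [BST26] obtained total variation error $\varepsilon$ from

$$
O\big(d^2\min\{(\varepsilon\log d)^{-4},(\varepsilon\log d)^{-2}\}\big)
$$

copies. Their bound matches the lower bound of Wang [Wan26], which is stronger than those of [FOW26, LJ26].

For perfect copies, then, the rate cannot be improved. In one respect, however, the older empirical Young diagram estimator gives a stronger guarantee. It uses $O(d^2/\varepsilon^2)$ copies [OW16], and $k$ foreign registers add only $k$ boxes to its diagram. It therefore tolerates an $\Omega(\varepsilon)$ fraction of foreign registers in any state. We ask whether the new algorithms can be improved to do the same.

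> *How pure must the sample be for spectrum estimation to beat tomography?*

**Definition 1.1.** An *$\eta$-contaminated sample* of $\rho$ is a state $\rho^{\otimes G}\otimes\tau$ on $n$ registers of dimension $d$. Here $[n]=G\sqcup B$ with $|B|\le\eta n$, and $\tau$ is any state of the *impurities* $B$, possibly depending on $\rho$. An algorithm knows $d,\varepsilon,\eta$, but not $B$ or $\tau$, and may use any entangled measurement.

The genuine copies are never touched or observed by an adversary. De Palma, Fanizza, Mowry and O'Donnell [PFMO25, Section 4] proposed studying inputs that are product outside a subset, in the context of state certification. A different model, which corrupts single-copy measurement outcomes, is studied in [ABCL25]. To our knowledge, the best previous bounds under Definition 1.1 were Wang's lower bound and the upper bound $O(d^2/\varepsilon^2)$.

### 1.1 Our results

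Throughout, put

$$
\ell=\log d,\qquad h=\log\min\{1/\eta,d\},\qquad
n^*=\frac{d^2}{\varepsilon^2\max\{1,\varepsilon h\}^2}\left(\frac1{\ell^2}+\frac\eta{h^2}\right).
$$

In both theorems, $d\ge d_0$ and $1/\ell\le\varepsilon\le\varepsilon_0$, for universal constants $d_0$ and $\varepsilon_0>0$. This is the range in which [BST26] has the rate $d^2(\varepsilon\ell)^{-4}$.

**Theorem 1.2 (Lower bound).** *Let $0\le\eta\le\varepsilon$. An algorithm that estimates $\operatorname{spec}(\rho)$ to total variation error $\varepsilon$ with probability $2/3$, from every $\eta$-contaminated sample of every $\rho$, needs $\Omega(n^*)$ registers.*

**Theorem 1.3 (Matching upper bound).** *Let $0\le\eta\le\varepsilon^3$. Then $O(n^*)$ registers suffice for this task, with success probability $0.99$.*

The table shows the consequences for a fixed $\varepsilon\le\varepsilon_0$.

| Impurity fraction $\eta$ | Previous lower bound | Optimal rate |
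|---|---|---|
| $d^{-\Omega(1)}$ | $d^2/\log^4d$ | $d^2/\log^4 d$ |
| $(\log d)^{-A}$, fixed $A\ge2$ | $d^2/\log^4d$ | $d^2/(\log d\,\log\log d)^2$ |
| $(\log d)^{-A}$, fixed $0<A<2$ | $d^2/\log^4d$ | $d^2/((\log d)^A(\log\log d)^4)$ |
| constant in $(0,\varepsilon^3]$ | $d^2/\log^4d$ | $d^2$ |

**Remark.** Independent noise causes no such loss. If each copy is replaced by a fixed state with probability $\eta$, the input consists of copies of a state $\eta$-close to $\rho$. The algorithm of [BST26] then has error $\varepsilon+\eta$.

## 2 Technical overview

Rescale the eigenvalues by $n$. Our two hard spectra differ only within an interval $[0,a]$, and they match just $\Theta(h)$ moments. We use impurities to cancel the remaining moments. After Poissonization, placing impurities in the kernel of $\rho$ convolves two distributions on Young diagrams. For Schur measures, this convolution adds power sums.

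**Columns act as negative eigenvalues.** A column of Poisson height with mean $v$ contributes $-(-v)^j$ to the $j$th power sum. Antisymmetric impurities therefore let us work on an interval $[-L,L]$ with $L\asymp\sqrt n$. The rate $(\varepsilon\ell)^{-4}$ in [BST26] depends on zero being an endpoint of the spectral interval, and zero is now an interior point. This hides the difference between the spectra when $a\lesssim h\sqrt n/\ell$.

**Large impurities cancel arbitrary power sums.** By the Edrei–Thoma theorem, the only nonnegative Schur specializations are built from rows, columns and the Plancherel specialization. We show that *every* sufficiently small real perturbation of the Plancherel specialization gives a probability measure up to exponentially small error. This hides the difference when $a\lesssim\sqrt{\eta n}$. The result is a finite counterpart of the superconvergence phenomenon of Bercovici and Voiculescu [BV95], under Biane's correspondence between diagrams and free probability [Bia98].

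**The algorithm.** We follow the bucketing and moment matching template of [PTTW26, PSTW26, BST26], with Fourier moments in place of Chebyshev moments. At frequency $t$, a simple bound says that $k$ impurities amplify the bias by at most $e^{kt^2/2}$. We improve this to $e^{3t\sqrt k}$ when their diagram has no very long row. The improvement is what matches the lower bound.

## 3 Discussion and outlook

**Other parameter ranges.** We do not determine the rate for $\eta>\varepsilon^3$ or for $\varepsilon<1/\log d$. We also make no claim about running time.

**Weaker impurities and weaker measurements.** Our hard impurities live in the kernel of $\rho$. Is the rate the same if $\tau$ must be unitarily invariant? It is also open whether the unentangled bound of [BST26] survives a constant fraction of impurities.

## 4 Preliminaries

The letter $C$ denotes universal constants, and $\mathrm i=\sqrt{-1}$. Asymptotics are as $d\to\infty$. The norm $\|\cdot\|$ of a matrix is the operator norm, and $P_{ij}$ swaps registers $i$ and $j$. The transpose of a Young diagram $\lambda$ is $\lambda'$.

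**Weak Schur sampling.** This is the measurement of the isotypic component $\lambda$ for permutations of a set of registers. We use the following standard facts.

- Weak Schur sampling on a subset commutes with that on the whole set, and returns a subdiagram. If two complementary subsets return $\nu$ and $\mu$, then $\lambda_1\le\nu_1+\mu_1$.
- On component $\lambda$, the operator $\sum_{i<j}P_{ij}$ equals the sum of the contents of the boxes of $\lambda$. Also, $\sum_j|v\rangle\langle v|_j\preceq\lambda_1$ for every unit vector $v$.
- For an extra register $b$, the eigenvalues of $\sum_jP_{bj}$ on component $\lambda$ are contents of boxes that can be added to $\lambda$.

**Fact 4.1** ([OW16, Theorem 1.7 and Section 2]). *Let $\lambda$ be sampled from $m$ copies of a state with sorted spectrum $\alpha$. Then $\mathbb E\sum_{i\le r}|\lambda_i/m-\alpha_i|\le5r/\sqrt m$. Moreover, $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of $m$ independent letters with law $\alpha$.*

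**Schur measures** [Oko01]. The symmetric function identities below are in [Mac95, Chapter I]. For a real sequence $p=(p_1,p_2,\dots)$, let $s_\lambda(p)$ be the Schur function with power sums $p_j$. If

$$
H(z)=\sum_mH_mz^m=\exp\sum_j p_jz^j/j,
$$

then $s_\lambda(p)=\det[H_{\lambda_i-i+j}]$. Put $\mathbf e=(1,0,0,\dots)$ and $w_\lambda=s_\lambda(\mathbf e)=\dim\lambda/|\lambda|!$. Define the signed measure

$$
\mathsf S_p(\lambda)=e^{-p_1}s_\lambda(p)\,w_\lambda .
$$

It gives mass $e^{-p_1}p_1^m/m!$ to the diagrams of size $m$.

For a nonnegative list $x$, let $p(x)=(\sum_ix_i^j)_{j\ge1}$. Then $\mathsf S_{p(x)}$ is the law of weak Schur sampling on $\mathrm{Poisson}(\sum_ix_i)$ copies of a state with spectrum proportional to $x$. Transposing the diagram replaces $p$ by $p^*=((-1)^{j-1}p_j)_j$.

Using the Littlewood–Richardson coefficients, define

$$
(f*g)(\lambda)=\sum_{\nu,\mu}f(\nu)g(\mu)\,\frac{c^\lambda_{\nu\mu}w_\lambda}{w_\nu w_\mu}. \tag{1}
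$$

For fixed $\nu,\mu$, the fraction is a probability distribution on diagrams containing both. The identity $s_\lambda(p+p')=\sum c^\lambda_{\nu\mu}s_\nu(p)s_\mu(p')$ then gives

$$
\|f*g\|_1\le\|f\|_1\|g\|_1,\qquad \mathsf S_p*\mathsf S_{p'}=\mathsf S_{p+p'}. \tag{2}
$$

The Cauchy identity reads $\sum_\lambda s_\lambda(p)^2\gamma^{-|\lambda|}=\exp\sum_jp_j^2/(j\gamma^j)$. It evaluates the $\chi^2$ divergence from the probability measure $\mathsf S_{\gamma\mathbf e}$, so Cauchy–Schwarz gives

$$
\|\mathsf S_{\gamma\mathbf e+u}-\mathsf S_{\gamma\mathbf e}\|_1^2\le\exp\Big(\sum_{j\ge1}\frac{u_j^2}{j\gamma^j}\Big)-1. \tag{3}
$$

## 5 Positivity near the Plancherel specialization

**Proposition 5.1 (Almost positivity).** *Let $c_0=1/20000$. Suppose that $p$ is real, $p_1=\gamma\ge1$, and $|p_j|\le\gamma(c_0\sqrt\gamma)^{j-1}$ for all $j$. Then $\mathsf S_p(\lambda)>0$ whenever $\lambda_1,\lambda_1'\le20\sqrt\gamma$. All other diagrams have total absolute mass at most $e^{-\sqrt\gamma}$, and $\|\mathsf S_p\|_1\le2$.*

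The main step is the following lemma.

**Lemma 5.2.** *Let $N\ge1$ be an integer. If $p$ is real, $p_1=1$ and $|p_j|\le(500N)^{-(j-1)}$, then $s_\lambda(p)>0$ whenever $\lambda_1+\lambda_1'\le N$.*

*Proof.* **Rectangles.** Suppose that $s_\lambda(p)=0$ for the rectangle with $b\ge1$ rows of length $r\ge1$, where $r+b\le N$. A null vector of the Jacobi–Trudi matrix gives polynomials $A\ne0$ and $B$ with

$$
\deg A<b,\qquad\deg B<r,\qquad AH=B+O(z^{r+b}).
$$

Here $B\neq0$, since $AH$ vanishes to order less than $b$ at zero. Write $H'/H=1+v$, where $v=\sum_{j\ge1}p_{j+1}z^j$. Differentiating and multiplying by $A$ gives

$$
AB(1+v)=AB'-A'B+O(z^{r+b-1}).
$$

Let $F=AB$, of degree $M\le r+b-2$. Keeping the terms of degree at most $M$, we obtain

$$
F=(AB'-A'B)-\sum_{j\ge1}p_{j+1}z^j[F]_{\le M-j}, \tag{4}
$$

where the brackets denote truncation.

Let $z_0$ maximize $|F(z)|e^{-|z|^2/(256N)}$ over $\mathbb C$. Let $0<\delta_1\le\dots\le\delta_M$ be the distances from $z_0$ to the roots of $F$. Jensen's formula and maximality give, for every $s>0$,

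$$
\sum_i\log^+\frac s{\delta_i}=\frac1{2\pi}\int_0^{2\pi}\log\frac{|F(z_0+se^{\mathrm i\vartheta})|}{|F(z_0)|}\,d\vartheta\le\frac{s^2}{256N}.
$$

Taking $s=e\delta_i$ shows that $1/\delta_i\le e/(16\sqrt{iN})$. Hence $\sum_i1/\delta_i\le e/8<0.34$, and

$$
|(AB'-A'B)(z_0)|\le0.34\,|F(z_0)|.
$$

Stationarity at $z_0$ gives $|z_0|=128N|F'(z_0)/F(z_0)|\le44N$.

The point $z_0$ also maximizes $|F|$ on the circle $|z|=|z_0|$. By Cauchy's estimate, each monomial of $F$ has modulus at most $|F(z_0)|$ there. Thus $|[F]_{\le M-j}(z_0)|\le(j+1)|F(z_0)|$. Evaluating (4) at $z_0$ now gives the contradiction

$$
1\le0.34+\sum_{j\ge1}(j+1)10^{-j}<0.6 .
$$

So these rectangular Schur functions never vanish under the hypothesis. They are positive at $p=\mathbf e$, and the allowed set of $p$ is convex. They are therefore positive throughout.

**Other diagrams.** Fekete's lemma [Pin10, Lemma 2.1] concerns a $b\times N$ matrix with $b\le N$. It says that all $b\times b$ minors are positive if those on consecutive columns are positive and all maximal minors of the first $b-1$ rows are positive.

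The maximal minors of $[H_{j-i}]_{i\le b,\,j\le N}$ are the $s_\lambda(p)$ with $\lambda_1'\le b$ and $\lambda_1\le N-b$. Consecutive columns give rectangles or the empty diagram. Induction on $b$ completes the proof. ∎

*Proof of Proposition 5.1.* Apply Lemma 5.2 to $(p_j/\gamma^j)_j$ with $N=\lfloor40\sqrt\gamma\rfloor$. By homogeneity, this proves the positivity claim. Also, $\|\mathsf S_p\|_1<\infty$ by (3).

Write a diagram as $(r,\mu)$, where $r$ is its first row. Expanding the Jacobi–Trudi determinant along that row gives

$$
s_{(r,\mu)}=\sum_{i\ge0}(-1)^iH_{r+i}\sum_{\nu}s_\nu ,
$$

where $\mu/\nu$ ranges over vertical strips of size $i$. Pieri's rules give $w_{(r,\mu)}\le w_\mu/r!$. They also give $\sum_\mu w_\mu=w_\nu/i!$ when $\nu$ is fixed and $\mu/\nu$ ranges over such strips. Therefore

$$
\sum_{\lambda_1>20\sqrt\gamma}|\mathsf S_p(\lambda)|
\le\|\mathsf S_p\|_1\sum_{r>20\sqrt\gamma,\ i\ge0}\frac{|H_{r+i}|}{r!\,i!}
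\le\|\mathsf S_p\|_1\sum_{m>20\sqrt\gamma}\frac{2^m|H_m|}{m!}.
$$

Cauchy's estimate on $|z|=\gamma^{-1/2}$ gives $|H_m|\le\gamma^{m/2}e^{2\sqrt\gamma}$. The last sum is thus at most $2e^{-18\sqrt\gamma}$. Replacing $p$ by $p^*$ gives the same bound for long columns.

The total signed mass is $1$, so $\|\mathsf S_p\|_1\le1+8e^{-18\sqrt\gamma}\|\mathsf S_p\|_1$. Both remaining claims follow. ∎

## 6 The lower bound

Set $n=\lfloor cn^*\rfloor$, where the universal constant $c>0$ is chosen after all other constants except $d_0$.

### 6.1 From diagrams to contaminated samples

**Lemma 6.1.** *Let $x^{(0)},x^{(1)}$ be nonnegative lists of length at most $d/2$ and sum at least $2n$. Suppose their sorted normalizations are more than $2\varepsilon$ apart in total variation. Let $Q_0,Q_1$ be probability distributions on diagrams such that*

1. *$\mathbb E_{Q_b}|\mu|\le\eta n/100$ and $\Pr_{Q_b}[\mu_1'>d/2]\le0.01$ for $b=0,1$;*
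2. *$\|\mathsf S_{p(x^{(0)})}*Q_0-\mathsf S_{p(x^{(1)})}*Q_1\|_1\le0.1$.*

*Then no algorithm using $n'\le n$ registers has the guarantee in Theorem 1.2.*

*Proof.* Write $\mathbb C^d=V\oplus V^\perp$ with $\dim V=\lfloor d/2\rfloor$. Under hypothesis $b$, take $\mathrm{Poisson}(\sum_ix_i^{(b)})$ copies of a state on $V$ with spectrum proportional to $x^{(b)}$. Independently draw $\mu\sim Q_b$, and append the normalized $\mu$-isotypic projector on $(V^\perp)^{\otimes|\mu|}$. Append nothing if $\mu_1'>d/2$. Finally, permute the registers randomly and apply a common Haar unitary.

Condition on the diagram $\nu$ of the genuine copies and on $\mu$. Before shuffling, a permutation has expectation zero unless it preserves the two groups of registers, since their supports are orthogonal. If it does preserve them, its expectation is the normalized character of $\nu\otimes\mu$. By Frobenius reciprocity, the diagram of all registers has the law appearing in (1).

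A state invariant under permutations and common unitaries is determined by the law of its diagram. The two averaged inputs are therefore at trace distance at most $0.05+0.02$.

Give the algorithm the first $n'$ registers. With probability at least $0.99$ there are at least $n$ genuine copies. Given this, Markov's inequality shows that its input has at most $\eta n'$ impurities with probability at least $0.99$. A correct algorithm would thus identify $b$ with probability at least $2/3-0.02$. This contradicts the bound on the trace distance. ∎

### 6.2 The two spectra

Moment-matched pairs are standard in such lower bounds [HJW18, Wan26]. We give an explicit pair with the parameters we need. Here $W_1$ is the Wasserstein distance.

**Lemma 6.2.** *For integers $1\le m\le q$ and $a>0$, there are probability measures $\nu_0,\nu_1$ on $[0,a]$ with the same first $q$ moments, with mean at most $a/m^2$, and with $W_1(\nu_0,\nu_1)\ge c_1a/(mq)$. The constant $c_1>0$ is universal.*

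*Proof.* The Jackson kernel

$$
g(\vartheta)=\frac3{2m^3+m}\left(\frac{\sin(m\vartheta/2)}{\sin(\vartheta/2)}\right)^4
$$

is a trigonometric polynomial of degree $2m-2$ with average $1$. The average of $g(\vartheta)\sin^2(\vartheta/2)$ is $3/(4m^2+2)$; see [BST26, Appendix B].

Let $M=32q$. For $\vartheta=\pi(2j+b)/M$ and $0\le j<M$, let $\nu_b$ place mass $g(\vartheta)/M$ at $a\sin^2(\vartheta/2)$. Each grid integrates trigonometric polynomials of degree below $M$ exactly. This proves the claims about total mass and moments.

For $b=1$, there are $\Omega(M/m)$ nodes in $[1/(2m),1/m]$, each of mass $\Omega(m/M)$. Their images are at distance $\Omega(a/(mM))$ from the support of $\nu_0$. ∎

The *rounding* of a finite positive measure $\pi$ on $[0,L]$ is the list $y$ defined by $\#\{i:y_i>s\}=\lfloor\pi((s,L])\rfloor$ for $s\ge0$. Integration by parts gives

$$
0\le\int x^j\,d\pi-\sum_iy_i^j\le L^j\qquad(j\ge1). \tag{5}
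$$

Put $A=200/c_1$, take $\varepsilon_0\le\min\{1/A,1/3\}$, and apply Lemma 6.2 with

$$
q=\lceil10h\rceil,\qquad m=\lceil A\varepsilon q\rceil,\qquad a=A\varepsilon qm\,n/d .
$$

The measures have mean at most $n/d$ and are at distance at least $200\varepsilon n/d$. Moreover $a=o(\varepsilon n)$, and the definition of $n^*$ gives

$$
a\le C\sqrt{cn}\,\big(h^2/\ell^2+\eta\big)^{1/2}. \tag{6}
$$

Let $D=\lfloor d/4\rfloor$. Let $x^{(b)}$ consist of the rounding of $D\nu_b$, padded with zeros to length $D$, together with $D$ entries equal to $2n/D$. The two sums lie in $[2n,9n/4]$ and differ by at most $a$.

Sorted $\ell_1$ distance is the $L^1$ distance between counting functions. The lists are therefore at distance at least $40\varepsilon n-a$. After normalization they are more than $2\varepsilon$ apart in total variation.

### 6.3 Proof of Theorem 1.2

It remains to construct $Q_0$ and $Q_1$ for Lemma 6.1.

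**Many impurities: $\eta\ge h^2/\ell^2$.** Here $h=\log(1/\eta)$. Put $\gamma=\eta n/400$, which tends to infinity, and $u=p(x^{(0)})-p(x^{(1)})$.

For $j\le q$, moment matching and (5) give $|u_j|\le a^j$. For $j>q$ we have $|u_j|\le na^{j-1}$. Since $a\le\gamma/2$ and $4^q\ge800/\eta$,

$$
|u_j|\le\tfrac\gamma2(4a)^{j-1}\qquad(j\ge1).
$$

By (6), $4a\le c_0\sqrt{\gamma/2}$ when $c$ is small. Hence $p=\gamma\mathbf e+u$ satisfies the hypothesis of Proposition 5.1, with $\gamma/2\le p_1\le2\gamma$.

Let $Q_0=\mathsf S_{\gamma\mathbf e}$. Let $Q_1$ be the normalized restriction of $\mathsf S_p$ to diagrams with $\mu_1,\mu_1'\le20\sqrt{p_1}$. This is a probability distribution, and $\|Q_1-\mathsf S_p\|_1=o(1)$. By (2) we have the exact identity

$$
\mathsf S_{p(x^{(0)})}*Q_0=\mathsf S_{p(x^{(1)})}*\mathsf S_p,
$$

which proves condition 2.

Under $Q_1$, the size is at most $400p_1$ and its law is within $o(1)$ of $\mathrm{Poisson}(p_1)$. Both distributions thus have mean size at most $4\gamma=\eta n/100$. Finally,

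$$
\eta n\le\frac{2c\eta^2d^2}{\varepsilon^2h^2}\le2cd^2,
$$

so $20\sqrt{2\gamma}\le d/2$. Condition 1 follows, using Proposition 5.1 for $Q_0$.

**Few impurities: $\eta<h^2/\ell^2$.** Now $h\ge\log\ell$ and $cd^2/(2\ell^4)\le n\le2cd^2$. Put

$$
c_2=c_0/3,\qquad L=c_2\sqrt n,\qquad K=\lceil10\ell\rceil\ge q.
$$

For small $c$, (6) gives $a\le qL/(20K)$, and all entries of both lists are at most $L$.

Let $\zeta=D(\nu_0-\nu_1)$ and $\beta_j=\int T_j(x/L)\,d\zeta(x)$, where $T_j$ is the Chebyshev polynomial. On $[-1/2,1/2]$ we have $|T_j^{(q)}|\le(2j)^q$ [BST26, Appendix A]. Since $\zeta$ annihilates polynomials of degree at most $q$, Taylor's theorem gives

$$
|\beta_j|\le2D\,\frac{(2Ka/L)^q}{q!}\le\frac d2e^{-q}\qquad(j\le K).
$$

By orthogonality, the signed measure

$$
\xi(dx)=\frac2\pi\sum_{j=1}^K\beta_jT_j(x/L)\,\frac{dx}{\sqrt{L^2-x^2}}\qquad\text{on }[-L,L]
$$

has the same first $K$ moments as $\zeta$. Its total absolute mass is at most $Kde^{-q}$.

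Write $\xi=\xi_1-\xi_0$ for its Jordan decomposition. Let $y^{(b)}$ be the rounding of $\xi_b$ restricted to $(0,L]$. Let $v^{(b)}$ be the rounding of the reflection of $\xi_{1-b}$ restricted to $[-L,0)$. Define

$$
\pi^{(b)}=p(y^{(b)})+p(v^{(b)})^*,\qquad Q_b=\mathsf S_{\pi^{(b)}}.
$$

By (2), $Q_b$ is a convolution of two probability distributions. Its mean size is at most $LKde^{-q}$.

If $\eta\ge1/d$, then $e^{-q}\le\eta\ell^{-9}$ and $LKd=O(\ell^3n)$, so this mean is at most $\eta n/100$. If $\eta<1/d$, then $Kde^{-q}<1$ and all four lists are empty.

Put $p^{(b)}=p(x^{(b)})+\pi^{(b)}$ and $u=p^{(1)}-p^{(0)}$. The signs were chosen so that $\pi^{(1)}_j-\pi^{(0)}_j$ is within $4L^j$ of $\int x^jd\xi$. Hence $|u_j|\le5L^j$ for $j\le K$. For $j>K$, counting entries gives $|u_j|\le dL^j$. It follows that

$$
\sum_j \frac{u_j^2}{jn^j}\le30c_2^2 .
$$

We have $2n\le p_1^{(b)}\le3n$ and $|p_j^{(b)}|\le3nL^{j-1}$. Proposition 5.1 therefore applies to $p^{(0)}-n\mathbf e$. By (2) and (3),

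$$
\|\mathsf S_{p^{(1)}}-\mathsf S_{p^{(0)}}\|_1
\le\|\mathsf S_{p^{(0)}-n\mathbf e}\|_1\,\|\mathsf S_{n\mathbf e+u}-\mathsf S_{n\mathbf e}\|_1
\le2\sqrt{e^{30c_2^2}-1}<0.1 .
$$

This is condition 2.

Proposition 5.1 also applies to $p^{(b)}$. So a diagram from $\mathsf S_{p^{(b)}}$ has at most $20\sqrt{3n}\le d/2$ rows with probability $1-o(1)$. By (1), it contains a diagram with law $Q_b$. This completes condition 1 and the proof. ∎

## 7 Spectrum recovery from Fourier moments

This section is classical. The least-squares argument follows [BST26], which builds on [MMRS25]. The parameter $a$ controls how much we rely on zero being an endpoint of the spectrum.

**Proposition 7.1.** *Fix $T,a,L>0$. Let $x\in\mathbb R_{\ge0}^d$ be sorted, with sum at most $n$. Suppose we have estimates satisfying*

$$
\mathbb E\Big|\widehat X_t-\sum_ie^{\mathrm itx_i}\Big|^2\le t^2\Delta^2\qquad(|t|\le T).
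$$

*They determine a sorted list $\widehat z$ with*

$$
\mathbb E\sum_i|\min(x_i,L)-\min(\widehat z_i,L)|
\le C\min\Big\{\frac dT,\ \sqrt{\frac{dn}{aT^2}}+\frac d{aT^2}\Big\}+C\sqrt{T(L+a)}\,e^{Ta/2}\Delta .
$$

*Proof.* **Changing variables.** Put $y(x)=\sqrt{x(x+a)}$. With $u=x+a/2$,

$$
\cos(t\,y(x))=\tfrac12\operatorname{tr}\exp\left[t\begin{pmatrix}\mathrm iu&a/2\\a/2&-\mathrm iu\end{pmatrix}\right].
$$

For $t\geq 0$, the Dyson expansion in the off-diagonal part writes this as an integral of $e^{\mathrm isu}$ against a positive measure on $|s|\le t$. Setting $u=0$ shows that this measure has mass $\cosh(ta/2)$.

Integrating $e^{\mathrm isa/2}\widehat X_s$ against it gives an estimate $\widehat c_t$ of $c_t(x)=\sum_i\cos(t\,y(x_i))$. Its mean squared error is at most $t^2\Delta^2e^{Ta}$.

Let $\widehat z$ minimize $\int_0^T|\widehat c_t-c_t(z)|^2t^{-2}dt$ over sorted $z\in\mathbb R^d_{\ge0}$ of sum at most $n$. Since $x$ is feasible,

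$$
\mathbb E\int_0^T|c_t(x)-c_t(\widehat z)|^2\,\frac{dt}{t^2}\le4T\Delta^2e^{Ta}. \tag{7}
$$

**Approximating a test function.** The loss to be bounded is the supremum of $\sum_i(f(x_i)-f(\widehat z_i))$ over $1$-Lipschitz functions $f$ that are constant on $[L,\infty)$.

Define an even function $\tilde f$ by $\tilde f(y(x))=f(x)$. Its derivative is bounded by $\min\{1,2|y|/a\}$ and vanishes for $|y|>L+a$.

Let $g$ be the convolution of $\tilde f$ with the probability density proportional to $(\sin(Ty/4)/y)^4$. This density has second moment $O(T^{-2})$ and Fourier support $[-T,T]$. Treating $x\le a$ and $x>a$ separately gives

$$
|g(y(x))-f(x)|\le C\min\Big\{\frac1T,\ \sqrt{\frac{x}{aT^2}}+\frac1{aT^2}\Big\}.
$$

Summing over both lists and using Cauchy–Schwarz gives the first term of the proposition.

By Fourier inversion and Plancherel's theorem,

$$
g(y)=g(0)+\int_0^Tb(t)\frac{1-\cos ty}{t}\,dt,\qquad\int_0^Tb(t)^2dt\le C(L+a).
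$$

Cauchy–Schwarz and (7) give the second term. ∎

## 8 Bias and variance of the estimated Fourier moments

For a set $S$ of registers, define

$$
\mathsf X_t=dI+\sum_{r\ge1}\frac{(\mathrm it)^r}{r!}\sum_{j_1,\dots,j_r\in S\text{ distinct}}(j_1\,\cdots\,j_r),
$$

where each cycle acts by permuting registers. This is a combination of the moment observables of [PSTW26, BST26]. It is central, so weak Schur sampling on $S$ measures it for all $t$ at once.

Let $\Lambda_S$ act as $\max\{\lambda_1,\lambda_1'\}$ on component $\lambda$. In the next proposition, the parameters are

$$
\theta=\tfrac1{100},\qquad R=nd^{-1/5},\qquad T=\theta\min\Big\{\frac\ell{\sqrt n},\frac h{\sqrt{\eta n}}\Big\}. \tag{8}
$$

**Proposition 8.1.** *Let $d$ be large, $n\ge d^2/\ell^4$ and $1/d\le\eta\le1/3$. Let $S=G\sqcup B$, with $|S|\le n$, $|G|=m$ and $|B|\le3\eta n$, be in the state $\omega^{\otimes G}\otimes\tau$. Suppose that $m\|\omega\|\le R$ and that $\tau$ is supported on $\{\Lambda_B\le R\}$. Then the measured value $\widehat X_t$ of $\mathsf X_t$ satisfies*

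$$
\big(\mathbb E|\widehat X_t-\operatorname{tr}e^{\mathrm itm\omega}|^2\big)^{1/2}\le C|t|\,\eta^{1-6\theta}n\qquad(|t|\le T).
$$

### 8.1 Normal ordering

Let $Z$ be a $d\times d$ matrix of commuting variables. A subscript on a matrix names the register on which it acts. Put

$$
\nabla_j=\sum_{p,q}|q\rangle\langle p|_j\,\frac{\partial}{\partial Z_{pq}},
$$

so that $\nabla_jZ_b=P_{bj}$. For an operator-valued entire function $F(Z)$ that acts trivially on $S$, define

$$
\mathcal N_S(F)=\Big[\prod_{j\in S}(1+\nabla_j)F\Big](0).
$$

Then $\mathsf X_t=\mathcal N_S(\operatorname{tr}e^{\mathrm itZ})$. The definition and the product rule give

$$
\mathcal N_S(F)=\mathcal N_{S\setminus j}(F+\nabla_jF),\qquad
\mathcal N_S(F'Z_bF'')=\sum_{j\in S}\mathcal N_{S\setminus j}(F'P_{bj}F''). \tag{9}
$$

A *strand of length $t$* is a product $V_0e^{\mathrm is_1Z}V_1\cdots e^{\mathrm is_rZ}V_r$, where the $V_i$ are constant contractions, $s_i\ge0$ and $\sum s_i=t$. A *system* is a tensor product of strands on distinct registers outside $S$. It is *plain* if all the $V_i$ equal $I$. A *marked system* has one extra factor $Z$ inserted into one strand.

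If $U=U'U''$ denotes the cut of a strand at time $s$, Duhamel's formula gives

$$
\nabla_jU_b=\mathrm i\int_0^tU'_bP_{bj}U''_b\,ds=\mathrm iP_{bj}\int_0^tU'_jU''_b\,ds. \tag{10}
$$

In the following lemma, $k,R,T$ are arbitrary positive parameters. Let $E_S$ project onto $\{\Lambda_S\le R\}$, and put $\|X\|_S=\|XE_S\|$. By branching, $\|X\|_S\le\|X\|_{S'}$ for $S'\subseteq S$.

**Lemma 8.2.** *Let $|S|\le k$, and let $F$ be a system of total length at most $T\le1/2$.*

1. *We always have $\|\mathcal N_S(F)\|\le e^{kT^2/2}$.*
2. *If $4T(R+kT)\Gamma\le\sqrt k$ with $\Gamma=e^{kT^2/2}$, then $\|\mathcal N_S(F)\|_S\le e^{3T\sqrt k}$.*
3. *For plain $F$, statement 2 also holds with $\Gamma=e^{3T\sqrt k}$.*

*Proof.* **Random insertions.** Write $F$ as one ordered product, of total length $t$. For each $j\in S$, insert $1+\mathrm itP_{bj}$ at an independent uniform time, where $b$ is the register active at that time. Then set $Z=0$. By (10), the expectation of the result is $\mathcal N_S(F)$. Each inserted factor has norm $\sqrt{1+t^2}$, which proves statement 1.

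Put $J_b=\sum_{j\in S}P_{bj}$. It commutes with $\Lambda_S$, and $|J_b|\preceq\Lambda_S$. Also $0\preceq\Lambda_S-\Lambda_{S\setminus j}\preceq I$, so $\|[\Lambda_S,P_{bj}]\|\le1$.

Apply the second identity of (9) to a marked system, and represent each term by random insertions. The $j$th term lacks the insertion for $j$. Restoring it changes that term by at most $Te^{kT^2/2}$.

The sum then becomes $\mathbb E[M'J_bM'']$, where $M'$ and $M''$ are the random products on the two sides of the mark. Bound $J_b$ by $\Lambda_S$, and commute $\Lambda_S$ through $M''$. This shows that

$$
\|\mathcal N_S(\text{marked system})\|_S\le(R+2kT)e^{kT^2/2}. \tag{11}
$$

**The induction.** Let $\phi(t)=\sum_rM_r(t\sqrt k)^r/r!$, where $M_r\le3^r$ are the Motzkin numbers. Their recurrence $M_{r+1}=M_r+\sum_{i+j=r-1}M_iM_j$ gives

$$
\phi'(t)=\sqrt k\,\phi(t)+k\int_0^t\phi(s)\phi(t-s)\,ds,\qquad 1\le\phi(t)\le e^{3t\sqrt k}.
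$$

We prove by induction on $|S|$ that

$$
\|\mathcal N_S(F)\|_S\le\prod_b\phi(t_b) \tag{12}
$$

for all systems with strand lengths $t_b$ summing to at most $T$. For statement 3, all systems below are plain. The case $S=\varnothing$ is immediate.

Single out a strand $U$, on register $0$. By (9),

$$
\mathcal N_S(Z_0F)-J_0\mathcal N_S(F)=-\sum_{j\in S}\mathcal N_{S\setminus j}(P_{0j}\nabla_jF).
$$

If $\nabla_j$ acts on $U$, then (10) splits it into two strands $U'_jU''_0$, and the induction hypothesis applies.

If $\nabla_j$ acts on another strand $W=W'W''$, on register $b$, we use

$$
P_{0j}\,U_0\,W'_bP_{bj}W''_b=W'_bP_{bj}U_b\,W''_0\,P_{0b}.
$$

By (9), the sum of these terms over $j$ is $\mathcal N_S$ of a marked system of the same total length, multiplied by $P_{0b}$.

Let $\Xi$ be the supremum of $\|\mathcal N_S(\cdot)\|_S$ over marked systems of total length at most $T$. It is finite by (11). We have shown that

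$$
\|\mathcal N_S(Z_0F)-J_0\mathcal N_S(F)\|_S
\le k\int_0^{t_0}\phi(s)\phi(t_0-s)\,ds\prod_{b\ne0}\phi(t_b)+T\Xi . \tag{13}
$$

**Bounding the marked systems.** We claim that $\Xi\le4(R+kT)\Gamma$. For statement 2, this follows from (11).

For statement 3, the mark commutes with its strand, so every marked system has the form $Z_0F$. By (9), (10) and the induction hypothesis, $\|\mathcal N_S(F)\|_S\le(1+T)\Gamma$.

The operator $\mathcal N_S(F)$ commutes with permutations of $S$, and hence with $E_S$. Thus $\|J_0\mathcal N_S(F)\|_S\le2R\Gamma$. Now (13) gives $\Xi\le(2R+kT)\Gamma+\Xi/2$, proving the claim.

**Closing the induction.** The hypothesis gives $T\Xi\le\sqrt k$. So the right side of (13) is at most $\phi'(t_0)\prod_{b\ne0}\phi(t_b)$. As long as the total length stays at most $T$, it follows that

$$
\Big\|\frac d{ds}\,e^{-\mathrm isJ_0}\mathcal N_S(e^{\mathrm isZ_0}F)\Big\|_S\le\phi'(t_0+s)\prod_{b\ne0}\phi(t_b).
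$$

Hence (12) is preserved when any strand is multiplied on the left by $e^{\mathrm isZ}$. It is also preserved by left multiplication by a contraction. Every system is built from the identity by these two operations. ∎

### 8.2 Proof of Proposition 8.1

By conjugation we may assume $t\ge0$. Write $\varrho=\omega^{\otimes G}\otimes\tau$ and $\|X\|_\varrho^2=\operatorname{tr}(\varrho X^\dagger X)$. Let $\overline{\mathsf X}_t$ be the operator on $B$ obtained by averaging each register of $G$ against $\omega$.

**Variance.** These averaging maps are commuting orthogonal projections for $\|\cdot\|_\varrho$. As in the quantum Efron–Stein inequality [PFMO25], this gives

$$
\|\mathsf X_t-\overline{\mathsf X}_t\|_\varrho^2
\le\sum_{j\in G}\|\mathsf X_t-\mathcal N_{S\setminus j}(\operatorname{tr}e^{\mathrm itZ})\|_\varrho^2
=t^2\sum_{j\in G}\|\mathcal N_{S\setminus j}(e^{\mathrm itZ_j})\|_\varrho^2 .
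$$

By Fact 4.1, the first row of the diagram of $G$ has mean at most $R+5\sqrt n\le2R$. By the bounded differences inequality, it exceeds $3R$ with probability at most $e^{-2R^2/n}\le e^{-d}$. Columns have height at most $d\le R$. Hence $\Lambda_S\le4R$ except with probability $e^{-d}$.

Lemma 8.2(3) applies with $(n,4R)$ in place of $(k,R)$, since $e^{3T\sqrt n}\le d^{3\theta}$ and $TR\le\ell\sqrt n\,d^{-1/5}$. On the exceptional subspace we use Lemma 8.2(1). This yields

$$
\|\mathsf X_t-\overline{\mathsf X}_t\|_\varrho\le t\sqrt n\,\big(d^{3\theta}+e^{\ell^2-d/2}\big)\le2t\sqrt n\,d^{3\theta}.
$$

**Bias.** Averaging register $j$ turns $\nabla_j$ into the derivative in direction $\omega$. Hence $\overline{\mathsf X}_t=\mathbb E\,\mathcal N_B(\operatorname{tr}U)$, where $U$ is $e^{\mathrm itZ}$ with $m$ factors $1+\mathrm it\omega$ inserted at independent uniform times. Since $\|1+\mathrm it\omega\|^m\le e^{T^2R/2}\le2$, the product $U/2$ is a strand.

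Add the registers of $B$ one at a time. Adding $j$ to $B'\subset B$ changes $\mathcal N_{B'}(\operatorname{tr}U)$ by

$$
\mathrm i\int_0^t\mathcal N_{B'}\big((U''U')_j\big)\,ds .
$$

Put $k=3\eta n$. If $\eta\le\ell^{-2}$, then $kT^2\le1$, and Lemma 8.2(1) bounds the integrand by a constant.

Otherwise $kT^2\le h^2=o(\ell)$ and $\sqrt k\ge\sqrt n/\ell$, so Lemma 8.2(2) applies. It bounds the integrand by $2e^{3T\sqrt k}\le2\eta^{-6\theta}$ on the support of $\tau$. In both cases,

$$
\|\overline{\mathsf X}_t-\operatorname{tr}(1+\mathrm it\omega)^m\|_\varrho\le Ct\,\eta^{1-6\theta}n .
$$

Finally,

$$
|\operatorname{tr}(1+\mathrm it\omega)^m-\operatorname{tr}e^{\mathrm itm\omega}|\le t^2m\operatorname{tr}\omega^2\le tTR\le t\sqrt n.
$$

Since $\eta^{1-6\theta}n\ge\sqrt n\,d^{6\theta}/\ell^2$, the three bounds together prove the proposition. ∎

## 9 Algorithm and analysis

We show that error $O(\varepsilon)$ is achieved with probability $0.99$ whenever $\ell^{-2}\le\varepsilon\le1/3$ and $\eta\le\varepsilon^{5/2}$. Theorem 1.3 follows by dividing $\varepsilon$ by a constant and taking $\varepsilon_0$ small.

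We may assume $\eta\ge1/d$, since raising $\eta$ to $1/d$ at most doubles $n^*$. Set $n=\lceil n^*\rceil\ge d^2/\ell^4$, use the parameters (8), and put

$$
a=\theta h/T,\qquad L=\sqrt n/\varepsilon,\qquad r=\lceil\sqrt d\rceil,\qquad r_1=\min\{d,\lceil\varepsilon\sqrt n\rceil\}.
$$

**Algorithm 9.1.** Permute $3n$ input registers randomly and divide them into three batches of size $n$.

1. **Estimate the large eigenvalues.** Weak Schur sample the first batch. For $i\le r_1$, let $\widehat\alpha_i$ be the $i$th row length divided by $n$.
2. **Bucket.** Measure each register $j$ of the second batch with the uniform POVM. For outcome $v_j$, put $Y_j=(d+1)|v_j\rangle\langle v_j|-I$. Let $\Pi$ project onto the top $r$ eigenvectors of their average $Y$, and let $\overline\Pi=I-\Pi$.
3. **Estimate Fourier moments.** Measure $\{\Pi,\overline\Pi\}$ on each register of the third batch. Weak Schur sample the set $S$ of registers with outcome $\overline\Pi$, and compute the values $\widehat X_t$.
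4. **Reconstruct.** Obtain $\widehat z$ from Proposition 7.1. For $i>r_1$, put $\widehat\alpha_i=\min(\widehat z_i,L)/n$.

Output a sorted probability vector closest to $\widehat\alpha$ in $\ell_1$.

The bucketing step removes long rows whether they come from $\rho$ or from the impurities.

**Lemma 9.2.** *For every input state, the diagram $\lambda$ in Step 3 satisfies $\mathbb E\lambda_1\le nd^{-1/4+o(1)}$.*

*Proof.* For distinct registers $i,j$ in the third batch, let $\beta$ be the expectation of $\overline\Pi_i\overline\Pi_jP_{ij}$. The contents of $\lambda$ sum to at least $\binom{\lambda_1}2-nd$. Therefore

$$
\mathbb E\tbinom{\lambda_1}2\le\tbinom n2\beta+nd,
$$

and it suffices to show that $\beta\le d^{-1/2+o(1)}$.

To compute $\beta$, imagine measuring all registers with the uniform POVM. The $Y_j$ are exchangeable. The conditional mean of $Y_j$, given the other outcomes, is the conditional state of register $j$. Hence

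$$
\mathbb E\operatorname{tr}(MY_j)\le\mathbb E\lambda_{\max}(M) \tag{14}
$$

for any Hermitian $M$ determined by the other outcomes.

Let $Y'$ be the average over the first batch, and put $\delta=\mathbb E\|Y-Y'\|$. Apply (14) in the first batch to the projector onto the top $s$ eigenvectors of $Y$. It shows that the average of the top $s$ eigenvalues of $Y$ has expectation at most $1/s+\delta$. This average is nonnegative because $\operatorname{tr}Y=1$.

For independent random signs $\epsilon_j$, the matrix Khintchine inequality [Tro15, Theorem 4.1.1] states that

$$
\mathbb E_\epsilon\Big\|\sum_j\epsilon_jY_j\Big\|\le\Big(2\log(2d)\,\Big\|\sum_jY_j^2\Big\|\Big)^{1/2}.
$$

Here $Y_j^2=(d-1)Y_j+dI$. Symmetrizing between the two batches and using the case $s=1$ gives $\delta^2\le C\ell d(2+\delta)/n$. Thus $\delta\le d^{-1/2+o(1)}$.

Finally, exchangeability and (14) give

$$
\beta=\mathbb E\operatorname{tr}(\overline\Pi Y_i\overline\Pi Y_j)=\mathbb E\operatorname{tr}(\overline\Pi Y'\overline\Pi Y_j)\le\mathbb E\lambda_{\max}(\overline\Pi Y'\overline\Pi)\le\frac1r+2\delta .
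$$

This is the required bound. ∎

### 9.1 Proof of Theorem 1.3

Let $\alpha=\operatorname{spec}(\rho)$. Each batch has at most $3\eta n$ impurities.

**Large eigenvalues.** The diagram in Step 1 is that of the genuine copies with at most $3\eta n$ boxes added. By Fact 4.1,

$$
\mathbb E\sum_{i\le r_1}|\widehat\alpha_i-\alpha_i|=O(r_1/\sqrt n+\eta)=O(\varepsilon).
$$

**Conditioning.** Now trace out the first batch. Condition on the permutation, the outcomes of Step 2, and the set $S=G\sqcup B$. Condition also on a weak Schur sample $\mu$ of $B$, which does not alter the law of $\lambda$.

Put $\sigma=\overline\Pi\rho\overline\Pi$ and $m=|G|$. The state of $S$ is $\omega^{\otimes G}\otimes\tau$, with $\omega=\sigma/\operatorname{tr}\sigma$ and $\tau$ supported on component $\mu$. If $\sigma=0$, then $m=0$ and $\omega$ is arbitrary.

By the facts in Section 4, both $\mu_1$ and $m\|\omega\|$ are at most the conditional mean of $\lambda_1$. By Lemma 9.2 and Markov's inequality, that mean is at most $R$ with probability $1-o(1)$. On this event, Proposition 8.1 applies. It supplies the hypothesis of Proposition 7.1 with

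$$
x=\operatorname{spec}(m\omega),\qquad\Delta=C\eta^{1-6\theta}n .
$$

**Recovery error.** Since $n\ge n^*$,

$$
d/T\le C\varepsilon\max\{1,\varepsilon h\}\,n.
$$

If $\varepsilon h\le1$, this is $O(\varepsilon n)$. Otherwise $d/(aT^2)=d/(\theta hT)=O(\varepsilon^2n)$. In both cases, the first term of Proposition 7.1 is $O(\varepsilon n)$.

We also have $T(L+a)\le h/(\varepsilon\sqrt\eta)$ and $e^{Ta/2}=\eta^{-\theta/2}$. The second term is therefore at most

$$
C\sqrt{h/\varepsilon}\;\eta^{3/4-7\theta}\,n\le C\varepsilon^{-1/2}\eta^{3/5}n\le C\varepsilon n .
$$

For $i>r_1$ we have $x_i\le n/i\le L$. Hence $\sum_{i>r_1}|\widehat\alpha_i-x_i/n|$ has conditional mean $O(\varepsilon)$.

**Accuracy.** Let $\sigma_i$ be the sorted eigenvalues of $\sigma$. Then

$$
\sum_i|x_i/n-\sigma_i|=|m/n-\operatorname{tr}\sigma|,
$$

which has mean at most $3\eta+n^{-1/2}$.

Cauchy interlacing gives $\alpha_{i+r}\le\sigma_i\le\alpha_i$, where $\alpha_i=0$ for $i>d$. Consequently,

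$$
\sum_{i>r_1}|\alpha_i-\sigma_i|\le r\alpha_{r_1+1}\le\frac r{\varepsilon\sqrt n}=o(\varepsilon).
$$

Markov's inequality and a union bound give $\|\widehat\alpha-\alpha\|_1=O(\varepsilon)$ with probability at least $0.99$. The final projection at most doubles this error. The algorithm uses $3n=O(n^*)$ registers. ∎

## References

[ABCL25] M. Aliakbarpour, V. Braverman, N.-H. Chia, Y. Liu. Adversarially robust quantum state learning and testing. arXiv:2508.13959.

[Bia98] P. Biane. Representations of symmetric groups and free probability. *Adv. Math.* 138, 1998.

[BST26] A. Bakshi, A. V. Singh, X. Tan. Optimal spectrum estimation. arXiv:2609.30171.

[BV95] H. Bercovici, D. Voiculescu. Superconvergence to the central limit and failure of the Cramér theorem for free random variables. *Probab. Theory Related Fields* 103, 1995.

[FOW26] M. Fanizza, R. O'Donnell, C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

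[HHJWY17] J. Haah, A. Harrow, Z. Ji, X. Wu, N. Yu. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory* 63, 2017.

[HJW18] Y. Han, J. Jiao, T. Weissman. Local moment matching. *COLT*, 2018.

[LJ26] G. J. Lee, S. Jo. The sample complexity of fidelity estimation to a known rank-$r$ reference state is $\widetilde\Theta(r^2/\varepsilon^2)$. arXiv:2608.01770.

[Mac95] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.

[MMRS25] C. Musco, C. Musco, L. Rosenblatt, A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. *COLT*, 2025.

[Oko01] A. Okounkov. Infinite wedge and random partitions. *Selecta Math.* 7, 2001.

[OW16] R. O'Donnell, J. Wright. Efficient quantum tomography. *STOC*, 2016. arXiv:1508.01907.

[PFMO25] G. De Palma, M. Fanizza, C. Mowry, R. O'Donnell. Non-iid hypothesis testing: from classical to quantum. arXiv:2510.06147.

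[Pin10] A. Pinkus. *Totally Positive Matrices*. Cambridge, 2010.

[PSTW26] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.

[PTTW26] A. Pelecanos, X. Tan, E. Tang, J. Wright. Beating full state tomography for unentangled spectrum estimation. *SODA*, 2026.

[Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
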